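# One Chain of Inequalities: A Short Proof of the SRS Guarantee for $c$-Approximate Nearest Neighbor Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The SRS algorithm of Sun, Wang, Qin, Zhang and Lin finds a $c$-approximate nearest neighbor with probability at least $1/2-1/e$, using a linear-size index of a few random projections. It stops when a budget runs out or when a test fires. The published analysis treats the two exits in separate theorems and only sketches how to combine them.

In this paper, we prove the whole guarantee, with the same parameters and constants, from one deterministic chain of inequalities followed by Markov's inequality. The proof has no case analysis and needs no $\chi^2$ tail estimate.

## 1. INTRODUCTION

A $c$-approximate nearest neighbor ($c$-ANN) query asks for a data point at most $c$ times as far from the query as the closest one. SRS [9] answers it by projecting the data to a few dimensions and examining points in order of their projected distance. The main theorem of [9] says that this succeeds with probability at least $1/2-1/e$, while the index size and the worst-case I/O cost are small fractions of the number of points.

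The difficulty is that the search can go wrong in two ways. Poor candidates may use up the budget, or the early-termination test may fire too soon. Sun et al. bound these risks separately, but their two error bounds sum to more than 1. A further argument is therefore needed, and they give it as a one-sentence sketch.

We observe that a single inequality controls both risks, once each point's projected distance is compared with *its own* true distance. Our contributions are as follows.

- We give a complete proof of the main theorem of [9]. Its core is the deterministic Lemma 2 in Section 6. Table 1 compares the two proofs.
- We add three complements in Section 7, none of which the main proof needs: the guarantees for two variants of SRS, an explicit bound on the number of projections, and an example that settles how the early-termination clause must be read.

**Table 1: Comparison of Proofs**

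| Task | Sun et al. [9] | This paper |
|---|---|---|
| Budget exit | Theorem 4, two cases | Chain (3) |
| Early exit | Theorem 5, two cases | The same chain |
| Combining the exits | Sketched | No separate step |
| Constant number of projections | Two Laurent–Massart bounds and an inequality in $m$ | Law of large numbers |

## 2. PRELIMINARIES

### 2.1 Problem Definition

Fix a set $D\subset\mathbb{R}^d$ of $n$ points, a query $q$, and a ratio $c>1$. Write $dist(o)=\|o-q\|$, and let $o^*\in D$ minimize $dist$. An output $o$ is *correct* (a $c$-ANN) if $dist(o)\le c\cdot dist(o^*)$, and *wrong* otherwise. Ties are allowed and broken arbitrarily.

### 2.2 Gaussian Projections and the $\chi^2$ Distribution

Let $G$ be an $m\times d$ matrix of independent $\mathcal N(0,1)$ entries. All probabilities refer to $G$. The *projected distance* of $o$ is $\Delta(o)=\|Go-Gq\|$.

Let $\Psi_m$ be the distribution function of $\chi^2(m)$, the sum of $m$ independent squared standard normals. It is continuous and strictly increasing on $[0,\infty)$.

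LEMMA 1. *For every point $o$ and every constant $x>0$,*
$$\Pr[\Delta(o)>x\cdot dist(o)]\le 1-\Psi_m(x^2),\qquad \Pr[\Delta(o)<x\cdot dist(o)]\le\Psi_m(x^2),$$
*with equality if $o\ne q$.*

PROOF. If $o=q$, both events are empty. Otherwise $G(o-q)/dist(o)$ has independent $\mathcal N(0,1)$ coordinates, so its squared length is $\chi^2(m)$. $\square$

## 3. RELATED WORKS

### 3.1 Analyses of a Candidate Budget

A standard argument requires one near point to behave well and limits the number of misleading far points by Markov's inequality. It goes back to the analysis of locality sensitive hashing [4, 2], which is also where the constant $1/2-1/e$ comes from. Theorem 4 of [9] applies it to Gaussian projections. Anagnostopoulos, Emiris and Psarros [1, Theorem 9] prove a closely related result, using exponential tail bounds and a case analysis. Neither of these two theorems covers an early-termination test. Our last step follows the same pattern, but counts a different set of points.

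### 3.2 Analyses of Early Termination

The closest work is [9] itself. Its Theorem 5 contains the idea that a premature stop requires an unusually long projection of $o^*-q$. The expression in our final bound also appears there, without derivation, as the formula for the test threshold. The expectation we compute appears in a cost estimate stated without proof in its Section 5.3.2. The authors may well have had a similar count in mind. Our contribution is the short argument that handles both exits at once.

Later methods, such as EI-LSH [8] and PM-LSH [10], use other search procedures. We know of no other proof of the SRS theorem.

## 4. OVERVIEW

The SRS test has a scale parameter $\kappa>0$. We call a point $o$

- **stretched** if $\Delta(o)>\kappa\cdot dist(o)$, and
- **shrunk** if $c\cdot\Delta(o)<\kappa\cdot dist(o)$.

Each property concerns one point and does not mention the algorithm, so Lemma 1 gives its probability directly. We show that a wrong answer is possible only if $o^*$ is stretched or the entire budget is spent on shrunk points.

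## 5. THE SRS METHOD

This section recalls the method of [9] and checks that its parameters exist.

### 5.1 Computing Internal Parameters

The user supplies $c$ and an integer limit $T=\beta n$, where $\beta\in(0,1]$ is a constant. Put $p_\tau=1/2-1/e$.

*Dimension.* Let $m$ be the least $i\ge1$ for which some $x>0$ satisfies
$$\Psi_i(x)\ge 1-1/e\quad\text{and}\quad\Psi_i(x/c^2)\le\beta/2. \tag{1}$$
The weak law of large numbers gives $\Psi_i(ci)\to1$ and $\Psi_i(i/c)\to0$, so $x=ci$ works for large $i$. Thus $m$ exists and depends only on $c$ and $\beta$.

*Budget.* Let $x_0=\Psi_m^{-1}(1-1/e)$ and $T'=2n\,\Psi_m(x_0/c^2)$. Any $x$ satisfying (1) for $i=m$ is at least $x_0$, so $T'\le T$. As a number of points, the budget is $t=\lceil T'\rceil\le T$.

*Threshold.* Let $p'_\tau$ be the least $p\in[0,1)$ with
$$p-\frac{n}{T'}\,\Psi_m\!\left(\Psi_m^{-1}(p)/c^2\right)\ \ge\ p_\tau. \tag{2}$$
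It exists because the left side is continuous and equals $p_\tau$ at $p=1-1/e$. Define $\kappa>0$ by $\Psi_m(\kappa^2)=p'_\tau$.

For $c=4$ and $\beta=0.005$, these definitions give the values reported in [9]: $m=6$, $T'\approx0.00242n$ and $p'_\tau\approx0.1809$. (Section 6.2 of [9] prints $1/2$ for the factor 2 in $T'$, and $T$ for $T'$ in (2). We use the versions that produce its reported values.)

### 5.2 Indexing

The points $Go$, for $o\in D$, are stored in an $R$-tree. Best-first traversal [3] lists them in nondecreasing order of $\Delta$ and reads each node at most once.

### 5.3 The Algorithm for $c$-ANN Queries

**Algorithm 1**: SRS-12 of [9]

```
1  o_min ← nil                               /* dist(nil) = ∞ */
2  for each of the first t points u, in order of Δ, do
3      if c·Δ(u) > κ·dist(o_min) then return o_min
4      fetch u;  if dist(u) ≤ dist(o_min) then o_min ← u
5      if c·Δ(u) > κ·dist(o_min) then return o_min
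6  return o_min
```

We have rewritten the test $\Psi_m\big(c^2\Delta^2(u)/dist^2(o_{\min})\big)>p'_\tau$ of [9] by inverting $\Psi_m$. The original skips Line 5 when $o_{\min}$ has not changed, which does not affect the run.

The values taken by $u$ during a run are its *candidates*. A run *stops early* if it returns at Line 3 or 5.

THEOREM 1 ([9, Theorem 1]). *For every $D$ and $q$:*

*(a) Algorithm 1 returns a $c$-ANN with probability at least $p_\tau=1/2-1/e$.*

*(b) The implication "if it stops early, then it returns a $c$-ANN" holds with probability at least $p'_\tau$.*

*(c) Up to rounding, a query costs at most $\gamma_1n$ I/Os and the index occupies at most $\gamma_2n$ pages of $B$ words. Here $\gamma_2=m/(B-2m-1)$ and $\gamma_1=T'/n+\gamma_2\le\beta+\gamma_2$ are independent of $n$ and $d$.*

Part (b) concerns the event that is bounded in [9, Section 6.3]. It is not a conditional probability, and Proposition 2 shows that it would be false as one. We prove (c) now, and (a) and (b) in Section 6.

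#### 5.3.1 Index Space and Query Cost

We use the cost model of [9]. Nodes are full, rounding is ignored, $d\le B$, a leaf entry takes $m$ words, and the fan-out is $f=B/(2m+1)>1$. The tree then has at most
$$\frac{nm}{B}\left(1+f^{-1}+f^{-2}+\cdots\right)=\frac{nm}{B-2m-1}=\gamma_2n$$
pages. A query reads each at most once and fetches at most $t$ points, at one I/O each. Both $m$ and $T'/n$ depend only on $c$ and $\beta$, which proves (c).

The constants are much smaller than 1 when $\beta\ll1$ and $B\gg m$. In the example above, $B=1024$ gives $\gamma_1\approx0.0084$ and $\gamma_2\approx0.0059$.

## 6. THEORETICAL ANALYSIS

### 6.1 Both Stopping Conditions at Once

LEMMA 2. *If $o^*$ is not stretched and the output is wrong, then the run does not stop early, and all $t$ points that it fetches are shrunk.*

PROOF. The output $w$ is a closest fetched point. Since it is wrong, $o^*$ was never fetched, so no candidate comes after $o^*$ in the order. Hence, for every candidate $u$ and every fetched point $v$,
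$$c\,\Delta(u)\ \le\ c\,\Delta(o^*)\ \le\ c\,\kappa\, dist(o^*)\ <\ \kappa\, dist(w)\ \le\ \kappa\, dist(v). \tag{3}$$
Taking $v$ to be the current $o_{\min}$ shows that no test fires (a test against nil never does). So $t$ points are fetched. Taking $v=u$ shows that each of them is shrunk. $\square$

### 6.2 Main Theorem about Algorithm 1

PROOF OF THEOREM 1(a) AND (b). By Lemma 1, $o^*$ is stretched with probability at most $1-p'_\tau$. By Lemma 2, an early stop with a wrong output requires this event. This proves (b).

Let $N$ be the number of shrunk points in $D$. Lemma 1 gives $\mathbf E[N]\le n\,\Psi_m(\kappa^2/c^2)$. By Lemma 2, Markov's inequality and (2),
$$\Pr[\text{wrong}]\ \le\ \Pr[o^*\text{ is stretched}]+\Pr[N\ge t]\ \le\ 1-p'_\tau+\frac{n}{T'}\,\Psi_m(\kappa^2/c^2)\ \le\ 1-p_\tau .$$
This proves (a). $\square$

## 7. DISCUSSIONS

The proof of Theorem 1 is now complete. This section records some complements and compares the proof with the original.

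### 7.1 More on the Theorem

*Variants.* SRS-2 takes $t=n$ and $\kappa^2=\Psi_m^{-1}(p)$, for any $p\in(0,1)$ and $c\ge1$. A run that does not stop early fetches $o^*$. By Lemma 2, an error therefore requires $o^*$ to be stretched, and the success probability is at least $p$. This is Theorem 2 of [9].

SRS-1 omits the tests. Chain (3) is unaffected, and $\kappa$ may now be chosen freely. With $\kappa^2=x_0$, the computation in Section 6.2 bounds the error by $1/e+1/2$. This is the budget guarantee in Theorem 4 of [9].

*About $m$.* Theorem 1 only needs $m$ to be a constant. The rate $m=O(\log(n/T))$ in [9] can also be had without tail inequalities, from the classical Bhattacharyya bound of hypothesis testing (see [5]).

PROPOSITION 1. *$m\le\left\lceil 2\ln(en/T)\big/\ln\frac{1+c^2}{2c}\right\rceil$.*

PROOF. Let $g$ and $h$ be the densities of $\mathcal N(0,I_i)$ and $\mathcal N(0,c^2I_i)$. The set $\{g\ge h\}$ is a ball $\{\|z\|^2\le x\}$ with $x>0$. Therefore
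$$\big(1-\Psi_i(x)\big)+\Psi_i(x/c^2)=\int\min(g,h)\le\int\sqrt{gh}=\left(\frac{2c}{1+c^2}\right)^{i/2}.$$
When $i$ equals the stated bound, the right side is at most $\beta/e\le\min(1/e,\beta/2)$, so (1) holds. $\square$

*Conditioning on an early stop.* The wording in [9] could be read as a bound of $p'_\tau$ on a conditional probability. That statement is false, although it holds with $p_\tau$ in place of $p'_\tau$.

PROPOSITION 2. *Fix $c>1$ and a rational $\beta\in(0,1)$. Then $\Pr[\text{correct}\mid\text{early stop}]\ge p_\tau$ whenever it is defined, but for some inputs it is less than $p'_\tau$.*

PROOF. If $q\in D$, then $o^*$ is never stretched, so every early output is correct. Suppose $q\notin D$. In a run that does not stop early, all $t$ candidates get past Line 5, so they satisfy
$$c\,\Delta(u)\le\kappa\,dist(o_{\min})\le\kappa\,dist(u).$$
Equality of the two ends has probability zero, so almost surely such a run has $N\ge t$. With Section 6.2, this gives
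$$\Pr[\text{early and correct}]\ge\Pr[o^*\text{ is not stretched and }N<t]\ge p_\tau,$$
which implies the first claim.

For the second, let $\theta=T'/n$ and $s=\Psi_m(\kappa^2/c^2)$. Neither depends on $n$, and $0<s<\theta<1$ by (2) and $\theta\le\beta$. Fix $b>c$ and put $q=0$. Let $D$ consist of $t$ points on the segment from $e_1$ to $2e_1$, including $o^*=e_1$, together with the $n-t$ points $be_2,\dots,be_{n-t+1}$.

The event $c\,\Delta(2e_1)\le\kappa$ has probability $\eta=\Psi_m(\kappa^2/(4c^2))>0$. On this event the first $t$ points in the order satisfy $c\,\Delta\le\kappa$. All distances are at least 1, so no test fires. Thus $\Pr[\text{early}]\le1-\eta$.

Let $M$ count the points $be_j$ with $c\,\Delta(be_j)\le\kappa b$. It is binomial with parameters $n-t$ and $s$, so $\Pr[1\le M<t]\to1$ as $n\to\infty$. If $1\le M<t$ and $c\,\Delta(e_1)>\kappa b$, the algorithm fetches exactly these $M$ points. It then stops at Line 3 with a wrong output. Hence
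$$\liminf_{n\to\infty}\Pr[\text{wrong}\mid\text{early}]\ \ge\ \frac{1-\Psi_m(\kappa^2b^2/c^2)}{1-\eta}.$$
As $b\downarrow c$, the right side tends to $(1-p'_\tau)/(1-\eta)>1-p'_\tau$. $\square$

### 7.2 Comparison with Existing Proofs

The budget analyses in [9, 1] separate near points from far points and draw a ball in the projected space. They then split into cases according to where the search ends. The early-termination analysis in [9] makes a second case split and evaluates $\Psi_m$ at the projected distance of the last candidate. That distance depends on $G$, so this step needs more justification than Lemma 1 provides.

Chain (3) replaces both case splits. The two substitutions $v=o_{\min}$ and $v=u$ deal with the two exits under the same hypothesis on $o^*$, so the probability that this hypothesis fails is paid only once. Lemma 1 is applied only at the constants $\kappa$ and $\kappa/c$.

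## 8. CONCLUSIONS

Unless the projection stretches the nearest neighbor, SRS can err only by spending its whole budget on shrunk points. This fact and Markov's inequality give the guarantee of Sun et al. with its original constants.
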